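# HOW THE LINEAR CONVERGENCE RATE OF THE GENERALIZED ALTERNATING DIRECTION METHOD OF MULTIPLIERS DEPENDS ON THE PENALTY, THE RELAXATION AND THE STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized alternating direction method of multipliers (GADMM) on an arbitrary two-block convex problem with a KKT point and solvable subproblems. Its speed is measured by the halving time: the number of iterations needed, from the worst starting point, to halve the distance to the solution set in the metric of the method. First, we prove that multiplying or dividing the penalty by $t\ge1$ changes the local halving time by a factor of at most $7t$, on every such problem. The order $t$ is optimal, and no problem-independent comparison holds for monotone inclusions. Second, we show that constant over-relaxation shortens the halving time by at most an absolute factor. Third, we show that the local halving time is linear in the error bound constant, up to an additive term independent of the penalty. Finally, when the subdifferentials are piecewise linear, we prove that the GADMM with relaxation $\alpha\in(0,2)$ and penalty $\beta$, started at distance $D$ from the solution set, reaches relative accuracy $\epsilon$ in $O\big(\frac{\beta+1/\beta}{\alpha(2-\alpha)}(D+\log\frac2\epsilon)\big)$ iterations, with a constant depending only on the problem. The usual error bound argument is quadratic in both $\beta+1/\beta$ and $D$.

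**Key words.** generalized alternating direction method of multipliers, linear convergence rate, penalty parameter, error bound, piecewise linear multifunction

**AMS subject classifications.** 90C25, 65K10

## 1. Introduction

We are concerned with the problem

$$\min\ f_1(x_1)+f_2(x_2)\quad\text{s.t.}\quad A_1x_1+A_2x_2=b, \tag{1}$$

where $A_1\in\mathbb R^{\ell\times n}$, $A_2\in\mathbb R^{\ell\times m}$, $b\in\mathbb R^\ell$, and $f_1,f_2$ are closed proper convex functions. Set constraints are included in $f_1,f_2$ as indicator functions. The GADMM of Eckstein and Bertsekas [1] is

$$\begin{cases}
x_1^{k+1}\in\operatorname{argmin}\ f_1(x_1)-\langle\lambda^k,A_1x_1\rangle+\frac\beta2\|A_1x_1+A_2x_2^k-b\|^2,\\
c^k=\alpha A_1x_1^{k+1}+(1-\alpha)(b-A_2x_2^k),\\
x_2^{k+1}\in\operatorname{argmin}\ f_2(x_2)-\langle\lambda^k,A_2x_2\rangle+\frac\beta2\|c^k+A_2x_2-b\|^2,\\
\lambda^{k+1}=\lambda^k-\beta(c^k+A_2x_2^{k+1}-b),
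\end{cases}\tag{2}$$

with penalty $\beta>0$ and relaxation factor $\alpha\in(0,2)$. We also allow $\alpha=2$ where stated. The choice $\alpha=1$ gives the ADMM of [2, 3], which Gabay [4] identified with the Douglas–Rachford method of Lions and Mercier [5].

There are two main lines of work on linear convergence. The first obtains explicit rates from special structure. Deng and Yin [6], Nishihara et al. [7], and Giselsson and Boyd [8] assumed strong convexity and smoothness, and the rates in [8] are tight over that class. Boley [9] and Ghadimi et al. [10] analyzed quadratic programs by spectral methods.

The second line uses error bounds. Han and Yuan [11] obtained local linear convergence for quadratic programs. Yang and Han [12] obtained global linear convergence of the ADMM when $\partial f_1,\partial f_2$ are piecewise linear multifunctions, as they are for the LASSO. Peng and Zhang [13] extended both results to the GADMM on that class. Further results are due to Aspelmeier, Charitha and Luke [14], Peña, Vera and Zuluaga [15], van Treek et al. [16], and Ding, Lu and Yang [17].

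The second line is much more general, but it loses a square. For $\alpha=1$, an error bound with best constant $\kappa$ places the halving time $T$ between $\kappa/2$ and $3\kappa^2$ (Lemma 2.2). The constant $\kappa$ can grow linearly in $\beta+1/\beta$ and in the initial distance, so the resulting iteration bounds are quadratic in both. If the penalty is changed by a factor $t$, this argument bounds the new local halving time only by $O(t^2T^2)$. It does not exclude that doubling the penalty squares the iteration count. Averaging with restarts removes the square for linear programs [18], but changes the algorithm.

The experiments in [13] show that $\beta$ and $\alpha$ strongly affect the speed of (2). This leads to the following question. *On a given problem, how much can the true rate of the unmodified method change with the penalty, the relaxation factor and the starting point?*

Let $T(\alpha,\beta;R)$ be the worst-case halving time within distance $R$ of the solution set, as defined in section 2.3. Throughout the paper,

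$$t:=\max\{\beta/\beta_0,\ \beta_0/\beta\}$$

compares $\beta$ with a reference penalty $\beta_0$. Assuming only a KKT point and solvable subproblems, we prove

$$T(\alpha,\beta;R)\le 7\max\Big\{t,\ \sqrt t\,\frac R{R_0}\Big\}\,T(\alpha,\beta_0;R_0). \tag{3}$$

Both sides are actual iteration counts for the same problem. To our knowledge, no comparison of this kind was known for general convex problems. The proof uses function values, and it must do so: (3) fails for monotone linear operators on $\mathbb R^4$.

Section 2 fixes the setting, and section 3 proves the basic comparison inequality. Section 4 derives (3), a comparison of relaxation factors, and a bound that is linear in $\kappa$ up to an additive term. Section 5 gives global rates, in particular for the class of [12, 13]. Section 6 contains examples showing sharpness, and section 7 concludes.

## 2. Preliminaries

### 2.1. Notation and assumptions

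Norms are Euclidean, and $f^*$ is the conjugate of $f$. The letter $C$ denotes absolute constants, which we do not optimize. A multifunction is *piecewise linear* if its graph is a finite union of polyhedra. We often use the Fenchel–Young inequality $\langle p,w\rangle\le f(p)+f^*(w)$, in which equality holds exactly when $w\in\partial f(p)$.

**Assumption 1.** Problem (1) has a KKT point: $A_i^\top\lambda^*\in\partial f_i(x_i^*)$ for $i=1,2$, and $A_1x_1^*+A_2x_2^*=b$.

**Assumption 2.** For $i=1,2$, all $c\in\mathbb R^\ell$ and all $\beta>0$, the function $f_i+\frac\beta2\|A_i\cdot-c\|^2$ attains its minimum.

No rank condition is imposed. Accordingly, we follow the variables $v=(y,\lambda)$, where $y=b-A_2x_2$. Let $\Omega$ be the set of such pairs arising from KKT points, and put

$$D_\beta(v):=\inf_{(y^*,\lambda^*)\in\Omega}\big(\beta\|y-y^*\|^2+\beta^{-1}\|\lambda-\lambda^*\|^2\big)^{1/2}.$$

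This is the distance in the norm $\|\cdot\|_{\mathcal T_1}$ of [13].

### 2.2. The Douglas–Rachford form

We recall the standard reformulation [1, 4]. Define closed proper convex functions $\varphi,\psi$ on $\mathbb R^\ell$ by

$$\varphi^*(\mu)=\langle b,\mu\rangle+f_2^*(-A_2^\top\mu),\qquad \psi^*(\mu)=f_1^*(A_1^\top\mu).$$

**Lemma 2.1.** *We have $\lambda\in\partial\psi(y)$ if and only if $y=A_1x_1$ for some $x_1$ with $A_1^\top\lambda\in\partial f_1(x_1)$. We have $-\lambda\in\partial\varphi(y)$ if and only if $y=b-A_2x_2$ for some $x_2$ with $A_2^\top\lambda\in\partial f_2(x_2)$. Consequently,*
$$\Omega=\{(y,\lambda):-\lambda\in\partial\varphi(y),\ \lambda\in\partial\psi(y)\}.$$

*Proof.* If $x_1\in\partial f_1^*(A_1^\top\lambda)$, then $A_1x_1\in\partial\psi^*(\lambda)$. Conversely, let $\lambda\in\partial\psi(y)$ and let $x_1$ minimize $f_1+\frac12\|A_1\cdot-y-\lambda\|^2$. Then $\lambda':=y+\lambda-A_1x_1$ satisfies $A_1^\top\lambda'\in\partial f_1(x_1)$, so $\lambda'\in\partial\psi(A_1x_1)$. Monotonicity of $\partial\psi$ forces $A_1x_1=y$ and $\lambda'=\lambda$. The argument for $\varphi$ is the same. ∎

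For a pair $(f,g)$ of closed proper convex functions, each $z\in\mathbb R^\ell$ determines unique vectors $p,w,q,s,r$ with

$$z=p+w,\qquad r=p-q=w+s,\qquad w\in\partial f(p),\qquad s\in\partial g(q). \tag{4}$$

Indeed, $p=\operatorname{prox}_f(z)$ and $q=\operatorname{prox}_g(p-w)$. An *orbit* of $(f,g)$ is a sequence

$$z^{k+1}=z^k-\alpha\,r(z^k). \tag{5}$$

We write $Z=r^{-1}(0)$, $r^k=r(z^k)$ and $d_k=\operatorname{dist}(z^k,Z)$.

The pair belonging to the penalty $\beta$ is $f=\varphi(\cdot/\sqrt\beta)$, $g=\psi(\cdot/\sqrt\beta)$. We add a subscript $\beta$ when needed. For the iterates of (2), put

$$p^k=\sqrt\beta\,y^k,\quad w^k=-\lambda^k/\sqrt\beta,\quad q^k=\sqrt\beta\,A_1x_1^{k+1},\quad s^k=p^k-q^k-w^k.$$

The optimality conditions of the subproblems and Lemma 2.1 give $s^k\in\partial g(q^k)$ and $w^{k+1}\in\partial f(p^{k+1})$. The multiplier update reads $z^{k+1}=z^k-\alpha(p^k-q^k)$.

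Call $v$ *admissible* if $-\lambda\in\partial\varphi(y)$. Admissible pairs correspond one-to-one to points $z=\sqrt\beta y-\lambda/\sqrt\beta$ of $\mathbb R^\ell$, and $\Omega$ corresponds to $Z_\beta$. Every $v^k$ with $k\ge1$ is admissible, and from an admissible pair the GADMM is exactly (5). Write $d_\beta(v)=\operatorname{dist}(z,Z_\beta)$. Then

$$d_\beta(v)^2=\min_{\Omega}\ \beta\|y-y^*\|^2+\beta^{-1}\|\lambda-\lambda^*\|^2+2\langle y-y^*,\lambda^*-\lambda\rangle. \tag{6}$$

The last term is nonnegative by monotonicity, so $D_\beta\le d_\beta\le\sqrt2D_\beta$ on admissible pairs.

The linear relations in (4) alone imply

$$e:=\langle p,w\rangle+\langle q,s\rangle=\langle z,r\rangle-\|r\|^2,\qquad \|z\|^2-\|z-\alpha r\|^2=2\alpha e+\alpha(2-\alpha)\|r\|^2. \tag{7}$$

Applying (7) to differences gives

$$\langle z-z',r(z)-r(z')\rangle\ge\|r(z)-r(z')\|^2, \tag{8}$$

and shows that $I-\alpha r$ is nonexpansive for $\alpha\in(0,2]$. In particular, $Z$ is closed and convex, and

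$$\|r^{k+1}\|\le\|r^k\|\le d_k,\qquad d_{k+1}^2\le d_k^2-\alpha(2-\alpha)\|r^k\|^2. \tag{9}$$

We use three elementary operations.

* *Centering.* Given $(y^*,\lambda^*)\in\Omega$, replace $\varphi$ by $\varphi(y^*+\cdot)-\varphi(y^*)+\langle\lambda^*,\cdot\rangle$ and $\psi$ by $\psi(y^*+\cdot)-\psi(y^*)-\langle\lambda^*,\cdot\rangle$. For every $\beta$, this translates the orbits and moves the chosen solution to $0$. The pair $(f,g)$ is then *centered*, meaning that $f,g,f^*,g^*$ are nonnegative and vanish at $0$.
* *Dilation.* Replacing $(f,g)$ by $(\sigma^2f(\cdot/\sigma),\sigma^2g(\cdot/\sigma))$ multiplies all vectors in (4) by $\sigma>0$.
* *Duality.* Replacing $(f,g)$ by $(f^*,g^*(-\cdot))$ replaces $(p,w,q,s)$ by $(w,p,-s,-q)$ and preserves $z$ and $r$.

### 2.3. Halving time and error bound constant

We exclude the trivial case $Z=\mathbb R^\ell$. For $R>0$, define

$$T(\alpha,\beta;R):=\inf\{k\in\mathbb N:\ d_k\le d_0/2\text{ for every orbit with }d_0\le R\},$$

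$$\kappa(\beta;R):=\sup\Big\{\frac{\operatorname{dist}(z,Z_\beta)}{\|r_\beta(z)\|}:\ 0<\operatorname{dist}(z,Z_\beta)\le R\Big\}.$$

Both take values in $[1,\infty]$ and are nondecreasing in $R$. Their limits as $R\downarrow0$ are denoted by $T_{\rm loc}(\alpha,\beta)$ and $\kappa_{\rm loc}(\beta)$. If $T=T(\alpha,\beta;R)$ is finite, then $d_k\le2^{-\lfloor k/T\rfloor}d_0$ whenever $d_0\le R$.

The next lemma is the usual error bound argument; compare [15, Theorem 1] and [16].

**Lemma 2.2.** *For $\alpha\in(0,2)$,*
$$\frac{\kappa(\beta;R)}{2\alpha}\le T(\alpha,\beta;R)\le\frac{3\kappa(\beta;R)^2}{\alpha(2-\alpha)}.$$
*The lower bound also holds for $\alpha=2$.*

*Proof.* By (5) and (9), $d_k\ge d_0-\alpha k\|r^0\|$, which gives the lower bound. Also $d_{k+1}^2\le(1-\alpha(2-\alpha)/\kappa^2)d_k^2$, so $T\le\lceil\kappa^2\ln4/(\alpha(2-\alpha))\rceil$. ∎

## 3. A comparison inequality for the GADMM

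We show that an orbit that makes little progress stays close, for arbitrarily many iterations, to an orbit of any comparable problem. Fast convergence on one problem therefore forces progress on the other.

**Lemma 3.1.** *For a centered pair, $r(z)=0$ if and only if the vectors $p,w$ of (4) belong to*
$$P:=\{p:f(p)=g(p)=0\}\quad\text{and}\quad W:=\{w:f^*(w)=g^*(-w)=0\},$$
*respectively. These are closed convex sets containing $0$, and $Z=P+W$.*

*Proof.* For any $p,w$, the two Fenchel–Young gaps
$$f(p)+f^*(w)-\langle p,w\rangle,\qquad g(p)+g^*(-w)+\langle p,w\rangle$$
have sum $f(p)+g(p)+f^*(w)+g^*(-w)$. Thus $w\in\partial f(p)$ and $-w\in\partial g(p)$ hold together exactly when these four nonnegative terms vanish. ∎

**Lemma 3.2.** *Let $\theta\ge1$, and let $(f,g)$ and $(\tilde f,\tilde g)$ be centered pairs with*

$$\tilde f\le\theta f,\qquad \tilde f^*\le\theta f^*,\qquad \tilde g\le\theta g,\qquad \tilde g^*\le\theta g^*. \tag{10}$$

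*Let $z^k,\tilde z^k$ be their orbits from the same $z^0\neq0$, with the same $\alpha\in(0,2]$. Then, for all $k$,*

$$\|z^k-\tilde z^k\|^2\le(\theta-1)\big(\|z^0\|^2-\|z^k\|^2\big). \tag{11}$$

*If also $\tilde Z\subseteq\theta Z$ and $\operatorname{dist}(\tilde z^k,\tilde Z)\le\|z^0\|/2$, then*

$$\operatorname{dist}(z^k,Z)\le\Big(1-\frac1{8\theta}\Big)\|z^0\|. \tag{12}$$

*Proof.* Consider one iteration and omit its index. By Fenchel–Young and (10),

$$\langle p,\tilde w\rangle+\langle\tilde p,w\rangle\le\tilde f(p)+\tilde f^*(w)+\tilde f(\tilde p)+\tilde f^*(\tilde w)\le\theta\langle p,w\rangle+\langle\tilde p,\tilde w\rangle.$$

Hence $\langle p-\tilde p,w-\tilde w\rangle\ge-(\theta-1)\langle p,w\rangle$. In the same way, $\langle q-\tilde q,s-\tilde s\rangle\ge-(\theta-1)\langle q,s\rangle$. Apply (7) first to the difference of the two orbits and then to $z^j$. This gives

$$\|z^{j+1}-\tilde z^{j+1}\|^2-\|z^j-\tilde z^j\|^2\le2\alpha(\theta-1)e^j\le(\theta-1)\big(\|z^j\|^2-\|z^{j+1}\|^2\big).$$

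Summing over $j<k$ proves (11).

For (12), dilate both pairs so that $\|z^0\|=1$. Put $h=\operatorname{dist}(\tilde z^k,\tilde Z)$, so that $h\le\|\tilde z^k\|$. Completing the square in (11) gives

$$\Big\|z^k-\frac{\tilde z^k}\theta\Big\|^2\le\Big(1-\frac1\theta\Big)\Big(1-\frac{\|\tilde z^k\|^2}\theta\Big)\le\Big(1-\frac1\theta\Big)\Big(1-\frac{h^2}\theta\Big).$$

Since $\tilde Z/\theta\subseteq Z$, the arithmetic–geometric mean inequality yields

$$\operatorname{dist}(z^k,Z)\le1-\frac{1+h^2}{2\theta}+\frac h\theta=1-\frac{(1-h)^2}{2\theta}.$$

Now use $h\le1/2$. ∎

**Remark 3.1.** Controlling the distance to an exact trajectory by accumulated Fenchel–Young gaps is an idea from the theory of gradient flows; see Brezis and Ekeland [19] and Nochetto, Savaré and Verdi [20]. Comparing two evolutions through the energy dissipated by one of them is in the spirit of Haraux [21]. The additional observation here is that changes of penalty and of distance are both instances of (10).

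**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $\alpha\in(0,2]$ and $\rho>0$. Suppose that every orbit with parameters $(\alpha,\beta_0)$ and $d_0=\rho$ satisfies $d_N\le\rho/2$. Then, for every $\beta>0$, every orbit with parameters $(\alpha,\beta)$ and $d_0\ge\sqrt t\,\rho$ satisfies*

$$d_N\le d_0-\frac{\rho}{8\sqrt t}. \tag{13}$$

*Proof.* Let $(f,g)$ be the pair for $\beta$. Center at the projection of $z^0$ onto $Z$. Then $\|z^0\|=d_0$, and $\langle z^0,\zeta\rangle\le0$ for all $\zeta\in Z=P+W$. Put

$$\sigma=d_0/\rho,\qquad \sigma_1=\sigma\sqrt{\beta_0/\beta},\qquad \sigma_2=\sigma\sqrt{\beta/\beta_0},\qquad \theta=\max\{\sigma_1,\sigma_2\}=\sigma\sqrt t.$$

The hypothesis on $d_0$ says that $\sigma_1,\sigma_2\ge1$. Let $(\tilde f,\tilde g)$ be the pair for $\beta_0$, dilated by $\sigma$. By convexity and $f(0)=f^*(0)=0$,

$$\tilde f=\sigma_1\sigma_2\,f(\cdot/\sigma_1)\le\sigma_2f,\qquad \tilde f^*=\sigma_1\sigma_2\,f^*(\cdot/\sigma_2)\le\sigma_1f^*.$$

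The same holds for $g$, so (10) is satisfied. By Lemma 3.1,

$$\tilde Z=\sigma_1P+\sigma_2W\subseteq\theta Z.$$

The function $\langle z^0,\cdot\rangle$ is nonpositive on $P$ and on $W$, hence on $\tilde Z$. Therefore $\operatorname{dist}(z^0,\tilde Z)=d_0$.

It follows that $\tilde z^k/\sigma$ is an orbit with parameters $(\alpha,\beta_0)$ starting at distance exactly $\rho$ from $Z_{\beta_0}$. By hypothesis, $\operatorname{dist}(\tilde z^N,\tilde Z)\le d_0/2$. Now (12) gives $d_N\le d_0-d_0/(8\theta)$, which is (13). ∎

**Remark 3.2.** Theorem 3.1 does not presuppose linear convergence. Suppose that halving a small distance $\rho$ takes $O(\rho^{-\gamma})$ iterations for one penalty, where $\gamma\ge0$. Repeated use of (13) with $\rho=d_0/\sqrt t$ gives the same exponent $\gamma$ for every penalty.

## 4. Local linear convergence rate of the GADMM

Assumptions 1 and 2 are in force throughout this section. We begin with the main result.

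**Theorem 4.1.** *Inequality (3) holds for all $\alpha\in(0,2]$ and all $\beta,\beta_0,R,R_0>0$. In particular,*

$$\frac1{7t}\,T_{\rm loc}(\alpha,\beta_0)\le T_{\rm loc}(\alpha,\beta)\le7t\,T_{\rm loc}(\alpha,\beta_0). \tag{14}$$

*Proof.* We may assume that $N=T(\alpha,\beta_0;R_0)$ is finite. Put $\Theta=\max\{t,\sqrt tR/R_0\}$. For an orbit with $0<d_0\le R$, apply Theorem 3.1 with $\rho=\min\{R_0,d_0/\sqrt t\}$. It gives

$$d_N\le d_0-\frac1{8t}\min\{\sqrt tR_0,\ d_0\}\le\Big(1-\frac1{8\Theta}\Big)d_0. \tag{15}$$

By (9), this estimate can be repeated. The distance is halved after $\lceil8\Theta\ln2\rceil\le7\Theta$ repetitions, which proves (3). Taking $R=R_0\downarrow0$, and also exchanging $\beta$ and $\beta_0$, gives (14). ∎

For example, restricting the penalty to integer powers of $2$ increases the best local halving time by a factor of at most $7\sqrt2<10$, whatever the problem.

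Lemma 3.2 also compares different objective functions.

**Corollary 4.1.** *Consider $\min\{h(Ex_1)+f_2(x_2):x_1=x_2\}$, where $h$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Let $\xi^*$ be the common value of $Ex_1$ at its solutions. Replace $h$ by the least-squares loss*
$$\tilde h(\xi)=\langle\nabla h(\xi^*),\xi\rangle+\tfrac12\sqrt{\mu L}\,\|\xi-\xi^*\|^2.$$
*This changes $T(\alpha,\beta;R)$ by a factor of at most $7\sqrt{L/\mu}$ in either direction, for all $\alpha\in(0,2]$ and $\beta,R>0$.*

*Proof.* Put $\theta=\sqrt{L/\mu}$. Every KKT point of the original problem is one of the new problem. After centering at any of them, $\tilde g$ is a quadratic form and $\tilde g/\theta\le g\le\theta\tilde g$. Since $(c\tilde g)^*=\tilde g^*/c$ for $c>0$, also $\tilde g^*/\theta\le g^*\le\theta\tilde g^*$. Hence (10) holds in both directions, and $\tilde Z=Z$ by Lemma 3.1. Center at the projection of the current iterate and apply (12). As above, at most $7\theta$ repetitions halve the distance. ∎

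We turn to the relaxation factor. The following lemma is a simple Hilbert space estimate of the kind used for nonlinear semigroups [22].

**Lemma 4.1.** *Let $z^k,\tilde z^k$ be orbits of the same pair from the same point, with factors $\alpha,\alpha_0\in(0,2]$. Interpolate them linearly so that $z(k\alpha)=z^k$ and $\tilde z(k\alpha_0)=\tilde z^k$. Then $\|z(\tau)-\tilde z(\tau)\|\le3\sqrt\tau\,\|r^0\|$ for all $\tau\ge0$.*

*Proof.* Let $k\alpha<\tau<(k+1)\alpha$ and $j\alpha_0<\tau<(j+1)\alpha_0$. Then
$$z(\tau)=(z^k-r^k)+ar^k,\qquad \tilde z(\tau)=(\tilde z^j-\tilde r^j)+\tilde a\tilde r^j$$
with $|a|,|\tilde a|\le1$. By (8) and (9),

$$\frac{d}{d\tau}\frac12\|z-\tilde z\|^2=-\langle z-\tilde z,r^k-\tilde r^j\rangle\le-\langle ar^k-\tilde a\tilde r^j,r^k-\tilde r^j\rangle\le4\|r^0\|^2.$$

Integration proves the claim. ∎

**Theorem 4.2.** *For $\alpha\in(0,2)$, $\alpha_0\in(0,2]$ and $\beta,R>0$,*

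$$T(\alpha,\beta;R)\le\frac{C\alpha_0}{\alpha(2-\alpha)}\,T(\alpha_0,\beta;R).$$

*In particular, no constant relaxation factor in $(0,2]$ improves the halving time of the ADMM by more than an absolute factor.*

*Proof.* Let $S=\alpha_0T(\alpha_0,\beta;R)$ be finite. By Lemma 2.2, $S\ge1/2$. Put $N=\lceil S/\alpha\rceil$, so that $S\le N\alpha\le S+2\le5S$.

Take an orbit with factor $\alpha$ and $0<d_0\le R$, and set $\delta=1-d_{2N}^2/d_0^2$. By (9),
$$N\alpha(2-\alpha)\|r^N\|^2\le\delta d_0^2.$$
Apply Lemma 4.1 from the point $z^N$ with $\tau=S$. Since $N\alpha-S\le\min\{2,N\alpha\}\le\sqrt{2N\alpha}$,

$$d_{2N}\le\frac{d_N}2+3\sqrt S\,\|r^N\|+(N\alpha-S)\|r^N\|\le\Big(\frac12+5\sqrt{\frac\delta{2-\alpha}}\Big)d_0.$$

If $\delta<(2-\alpha)/144$, the right side is below $0.92\,d_0$, whereas $d_{2N}=\sqrt{1-\delta}\,d_0>0.99\,d_0$. Hence $\delta\ge(2-\alpha)/144$. So $\lceil144\ln4/(2-\alpha)\rceil$ blocks of $2N\le10S/\alpha$ iterations halve the distance. ∎

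Our last local result strengthens Lemma 2.2. The square in that lemma is needed only for the error bound constant of a reference penalty, which we may choose freely. Let $Y^*$ and $\Lambda^*$ be the two projections of $\Omega$.

**Lemma 4.2.** *Let $v=(y,\lambda)$ be admissible, with residuals $r$ and $r_0$ for the penalties $\beta$ and $\beta_0$. Then*
$$d_{\beta_0}(v)\le\sqrt t\,d_\beta(v),\qquad \|r_0\|\le\sqrt t\,\|r\|.$$
*Consequently $\kappa_{\rm loc}(\beta)\le t\,\kappa_{\rm loc}(\beta_0)$. If $d_\beta(v)\le R$ and $\kappa_0:=\kappa(\beta_0;\sqrt tR)<\infty$, then*

$$\frac{\operatorname{dist}(\lambda,\Lambda^*)}{\sqrt\beta}\le\kappa_0\|r\|\ \text{ if }\beta\ge\beta_0,\qquad \sqrt\beta\operatorname{dist}(y,Y^*)\le\kappa_0\|r\|\ \text{ if }\beta\le\beta_0. \tag{16}$$

*Proof.* The first inequality follows from (6). Put $c=\sqrt{\beta_0/\beta}$. The graph of $\partial g_{\beta_0}$ contains both $(cq,s/c)$ and $(cp-r_0,\ r_0-w/c)$. Monotonicity gives $\langle cr-r_0,\ r_0-r/c\rangle\ge0$. Thus $r_0$ lies in the ball with diameter $[r/c,cr]$, and $\|r_0\|\le\sqrt t\|r\|$. Both inequalities remain valid with $\beta,\beta_0$ exchanged, and the comparison of $\kappa_{\rm loc}$ follows.

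In each case of (16), the left side is at most $d_{\beta_0}(v)/\sqrt t$, by (6). This is at most $\kappa_0\|r_0\|/\sqrt t\le\kappa_0\|r\|$. ∎

**Theorem 4.3.** *For $\alpha\in(0,2)$ and $\beta,\beta_0,R>0$,*

$$T(\alpha,\beta;R)\le\frac C\alpha\Big(\kappa(\beta;R)+\frac{\kappa(\beta_0;\sqrt tR)^2}{2-\alpha}\Big).$$

*In particular, with $\kappa_*:=\inf_{\beta_0>0}\kappa_{\rm loc}(\beta_0)$,*

$$\frac{\kappa_{\rm loc}(\beta)}{2\alpha}\le T_{\rm loc}(\alpha,\beta)\le\frac C\alpha\Big(\kappa_{\rm loc}(\beta)+\frac{\kappa_*^2}{2-\alpha}\Big). \tag{17}$$

*Proof.* Let $\kappa=\kappa(\beta;R)$ and $\kappa_0=\kappa(\beta_0;\sqrt tR)$ be finite, and put

$$N=\Big\lceil\frac{10^6}\alpha\Big(\kappa+\frac{\kappa_0^2}{2-\alpha}\Big)\Big\rceil,\qquad\delta=0.01.$$

It suffices to show that $d_N^2<(1-\delta)d_0^2$ whenever $0<d_0\le R$, since then $T\le140N$. Suppose that this fails for some orbit.

Center at the projection of $z^0$ and dilate so that $\|z^0\|=d_0=1$. By (16) and duality, we may assume that $\operatorname{dist}(w^i,W)\le\kappa_0\|r^i\|$ for all $i$. For $i\le N$ we have $1-\delta\le d_i^2\le\|z^i\|^2\le1$. Expanding $\|z^i-\zeta\|^2\ge\|z^i\|^2-\delta$ gives

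$$2\langle z^i,\zeta\rangle\le\delta+\|\zeta\|^2\qquad(\zeta\in Z,\ i\le N). \tag{18}$$

A bar denotes the average over $0\le i<N$. By (7),
$$\sum_{i<N}\big(2\alpha e^i+\alpha(2-\alpha)\|r^i\|^2\big)\le\delta.$$
Also $\alpha N\bar r=z^0-z^N$. Hence

$$\bar e\le\frac{10^{-6}}{2\kappa},\qquad \overline{\|r\|^2}\le\frac{10^{-6}}{\kappa_0^2},\qquad\overline{\|r\|}\le10^{-3},\qquad\|\bar r\|\le\frac{2\cdot10^{-6}}\kappa. \tag{19}$$

*Step 1: the vectors $w^i$ are small on average.* Let $\omega$ be the projection of $w^i$ onto $W\subseteq Z$. Then $\|\omega\|\le\|w^i\|\le\|z^i\|\le1$, and
$$-\langle q^i,\omega\rangle\le g(q^i)+g^*(-\omega)=g(q^i)\le e^i.$$
Since $w^i=z^i-q^i-r^i$, inequality (18) gives

$$\|w^i\|^2=\|w^i-\omega\|^2+2\langle w^i,\omega\rangle-\|\omega\|^2\le\kappa_0^2\|r^i\|^2+\delta+2e^i+2\|r^i\|.$$

By (19) and the Cauchy–Schwarz inequality, $\overline{\|w\|}\le0.12$.

*Step 2: $\langle\bar z,z^N\rangle$ is small.* The map $r$ is continuous and monotone, so by Minty's theorem there is $u$ with $u+\kappa r(u)=\bar z$. By (8) and $r(0)=0$, we have $\|u-2r(u)\|\le\|u\|\le\|\bar z\|\le1$. Applying (8) to $z^i$ and $u$, and using (7), gives

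$$\langle r(u),z^i-u\rangle\le e^i-\langle r^i,u-2r(u)\rangle.$$

Averaging yields $\kappa\|r(u)\|^2\le\bar e+\|\bar r\|$, so $\kappa\|r(u)\|\le0.002$. The error bound applies at $u$ because $\|u\|\le d_0$. Therefore
$$\operatorname{dist}(\bar z,Z)\le2\kappa\|r(u)\|\le0.004.$$
Let $\zeta$ be the projection of $\bar z$ onto $Z$, so that $\|\zeta\|\le1$. Applying (18) to $\zeta/10\in Z$ gives $\langle z^N,\zeta\rangle\le0.1$. Thus $\langle\bar z,z^N\rangle\le0.104$.

*Step 3: the two estimates are incompatible.* For all $i,j$, the relations (4) and Fenchel–Young give

$$\langle q^i,r^j\rangle+\langle r^i,w^j\rangle=\langle p^i,w^j\rangle+\langle q^i,s^j\rangle\le f(p^i)+g(q^i)+f^*(w^j)+g^*(s^j).$$

The four terms on the right are nonnegative, and for $i=j$ their sum is $e^i$. Multiply by $\alpha/N$, sum over $0\le i\le j<N$, and telescope using (5):

$$\frac1N\sum_{i<N}\langle q^i,z^i-z^N\rangle+\frac1N\sum_{j<N}\langle w^j,z^0-z^{j+1}\rangle\le\alpha\sum_{i<N}e^i\le\frac\delta2.$$

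Substitute $q^i=z^i-w^i-r^i$. Since all the $z^i$ lie in the unit ball,

$$0.99\le\overline{\|z\|^2}\le\langle\bar z,z^N\rangle+4\overline{\|w\|}+2\overline{\|r\|}+\frac\delta2\le0.591,$$

a contradiction. This proves the first assertion. Letting $R\downarrow0$, minimizing over $\beta_0$ and using Lemma 2.2 gives (17). ∎

**Remark 4.1.** By (17), $T_{\rm loc}(\alpha,\beta)$ equals $\kappa_{\rm loc}(\beta)/\alpha$ up to absolute factors whenever $\kappa_{\rm loc}(\beta)\ge\kappa_*^2/(2-\alpha)$. The constant obtained in this proof is very large, unlike the one in Theorem 4.1. Step 2 is the mechanism behind restarted averaging [18]. Step 3 uses earlier iterates as test points, as Shamir and Zhang [23] do for the subgradient method.

## 5. Global linear convergence rate of the GADMM

A local rate for one penalty controls the whole trajectory for every penalty, after a delay that is linear in the initial distance.

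**Theorem 5.1.** *Let Assumptions 1 and 2 hold, let $\alpha\in(0,2]$, and suppose that $N=T(\alpha,\beta_0;R_0)<\infty$. Then every orbit with parameters $(\alpha,\beta)$ satisfies*

$$d_k\le d_0\exp\Big(\frac{d_0}{\sqrt t\,R_0}-\frac{\lfloor k/N\rfloor}{8t}\Big)\qquad(k\ge0).$$

*Proof.* We may assume that $d_k>0$. Let $H(d)=d/(\sqrt tR_0)+\ln d$. Both terms of $H$ are nonincreasing along the orbit. The first inequality of (15) holds for every starting distance $d$. If $d\ge\sqrt tR_0$, it shows that $N$ iterations lower the first term by at least $1/(8t)$. Otherwise they lower the second term by at least $1/(8t)$. Hence
$$\ln d_k\le H(d_k)\le H(d_0)-\frac{\lfloor k/N\rfloor}{8t}.\qquad∎$$

For piecewise linear problems, the local hypothesis follows from Robinson's theorem.

**Lemma 5.1** [24]. *If $F$ is a piecewise linear multifunction and $F^{-1}(0)\ne\emptyset$, there are $\kappa\ge1$ and $R_0>0$ such that $\operatorname{dist}(z,F^{-1}(0))\le\kappa\|\xi\|$ whenever $\xi\in F(z)$ and $\|\xi\|\le R_0$.*

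**Theorem 5.2.** *Suppose that (1) has a KKT point and that $\partial f_1,\partial f_2$ are piecewise linear. Then there are $\kappa\ge1$ and $R_0>0$, depending only on the problem, with the following property. For every $\alpha\in(0,2)$, every $\beta>0$, every starting point and every $k\ge1$, the GADMM satisfies*

$$D_\beta(v^k)\le2D_\beta(v^0)\exp\Big(\frac{\sqrt2\,D_1(v^0)}{R_0}-\frac{\alpha(2-\alpha)\,k}{24\kappa^2\max\{\beta,1/\beta\}}\Big). \tag{20}$$

*In particular, for $\epsilon\in(0,1)$, we have $D_\beta(v^k)\le\epsilon D_\beta(v^0)$ as soon as*

$$k\ge\frac{24\kappa^2\max\{\beta,1/\beta\}}{\alpha(2-\alpha)}\Big(\frac{\sqrt2\,D_1(v^0)}{R_0}+\ln\frac2\epsilon\Big).$$

*Proof.* The functions $f_i$ are piecewise linear-quadratic [25, Proposition 12.30]. The functions in Assumption 2 are bounded below, because $f_i(x_i)\ge f_i(x_i^*)+\langle\lambda^*,A_i(x_i-x_i^*)\rangle$. A convex piecewise linear-quadratic function that is bounded below attains its minimum [25, Corollary 11.16]. So Assumption 2 holds.

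Take $\beta_0=1$. By Lemma 2.1 and (4), the graph of $r_1$ is a finite union of polyhedra. Let $\kappa,R_0$ be given by Lemma 5.1 for $F=r_1$. Since $\|r_1(z)\|\le\operatorname{dist}(z,Z_1)$, Lemma 2.2 gives

$$N:=T(\alpha,1;R_0)\le\frac{3\kappa^2}{\alpha(2-\alpha)}.$$

The starting point need not be admissible, so we estimate the first step separately. Center at a solution attaining $D_\beta(v^0)$. Then
$$z^1=\big(1-\tfrac\alpha2\big)(p^0+w^0)+\tfrac\alpha2(q^0-s^0).$$
Since $\langle q^0,s^0\rangle\ge0$, we have $\|q^0-s^0\|\le\|q^0+s^0\|=\|p^0-w^0\|$. Hence

$$d_\beta(v^1)\le\|p^0\|+\|w^0\|\le\sqrt2\,D_\beta(v^0)\le\sqrt{2t}\,D_1(v^0).$$

Apply Theorem 5.1 from $v^1$. Since $\lfloor(k-1)/N\rfloor\ge k/N-1$ and $\sqrt2\exp(1/8)<2$, we obtain (20). ∎

**Remark 5.1.** Theorem 5.2 covers the problems of [12, 13], including their polyhedral constraints. In [13, Theorem 5.1], the rate depends on a bounded set containing the iterates, and its explicit dependence on $\max\{\beta,1/\beta\}$ is cubic. In (20), the rate is independent of the starting point, and the iteration count is linear in both $\max\{\beta,1/\beta\}$ and the initial distance.

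## 6. Examples

The first three examples are piecewise linear-quadratic problems $\min\{\psi(x_1)+\varphi(x_2):x_1=x_2\}$. The symbol $\asymp$ means equality up to absolute factors.

**Example 6.1 (the penalty).** Let $\varphi(y)=\psi(y)=y^2/2$ on $\mathbb R$. Then $r(z)=2\beta z/(1+\beta)^2$, so $T(\alpha,\beta;R)\asymp(\beta+1/\beta)/\alpha$. Thus the order $t$ in (14) is optimal, for both large and small penalties. So is the factor $1/\alpha$ in Theorem 4.2.

**Example 6.2 (the distance).** Let $\varphi(y)=|y|$ and $\psi=0$. Then $Z=\{0\}$, and $r(z)$ is the projection of $z$ onto $[-\beta^{-1/2},\beta^{-1/2}]$. Hence $T(1,1;1)=1$, while $T(1,\beta;R)\ge\sqrt\beta R/2$. Taking $\beta\ge1$ shows that the term $\sqrt tR/R_0$ in (3) has the optimal order jointly in $t$ and $R$.

**Example 6.3 (the additive term).** Let $\varphi,\psi$ be the indicator functions of two lines through $0\in\mathbb R^2$ at angle $\vartheta\in(0,\pi/2]$, as in [26]. Then $e=0$ and $\|r(z)\|=\|z\|\sin\vartheta$ for every $\beta$. So $\kappa_*=1/\sin\vartheta$, and (7) gives $T\asymp\kappa_*^2/(\alpha(2-\alpha))$. Therefore neither the last term of (17) nor the factor $1/(2-\alpha)$ in Theorem 4.2 can be removed.

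**Example 6.4 (the LASSO).** Let $\varphi=\nu\|\cdot\|_1$ with $\nu>0$, and $\psi(y)=\frac12\|Ey-\eta\|^2$. This is the model tested in [13]. The vectors $Ey^*$ and $\lambda^*$ are the same for all solutions. Let $J=\{j:|\lambda_j^*|=\nu\}$, and let $E_J$ consist of the corresponding columns. Assume that some solution $y^*$ is nonzero and that $\operatorname{rank}E_J<\operatorname{rank}E$.

At an admissible pair,
$$r=\sqrt\beta\,(E^\top E+\beta I)^{-1}(\nabla\psi(y)-\lambda).$$

First perturb a nonzero coordinate $j$ of $y^*$ by a small $\varepsilon>0$, keeping $\lambda^*$ fixed. The column $E_j$ is nonzero, since $\lambda_j^*\ne0$. The pair is admissible, with
$$d_\beta\ge\sqrt\beta\,\varepsilon\|E_j\|/\|E\|,\qquad \|r\|\le\varepsilon\|E\|\|E_j\|/\sqrt\beta.$$
Hence $\kappa_{\rm loc}(\beta)\ge\beta/\|E\|^2$.

Next, by the rank condition, the range of $E^\top$ contains a unit vector $u$ vanishing on $J$. The pair $(y^*,\lambda^*+\varepsilon u)$ is admissible for small $\varepsilon$. It has $d_\beta\ge\varepsilon/\sqrt\beta$ and $\|r\|\le\sqrt\beta\,\varepsilon/\sigma_+^2$, where $\sigma_+$ is the least positive singular value of $E$. Hence $\kappa_{\rm loc}(\beta)\ge\sigma_+^2/\beta$.

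By (17) and Lemmas 4.2 and 5.1, there are $c_1,c_2>0$, depending only on $(E,\eta,\nu)$, such that

$$\frac{c_1}\alpha\Big(\beta+\frac1\beta\Big)\le T_{\rm loc}(\alpha,\beta)\le\frac{c_2}\alpha\Big(\beta+\frac1\beta+\frac1{2-\alpha}\Big)$$

for all $\alpha\in(0,2)$ and $\beta>0$.

**Example 6.5 (monotonicity is not enough).** Identify $\mathbb R^4$ with $\mathbb C^2$ and put

$$K=\begin{pmatrix}0&0\\0&\mathrm i\end{pmatrix},\qquad S=\begin{pmatrix}\mathrm i&0\\0&2\mathrm i\end{pmatrix}+\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

Replace $\partial\varphi$ and $\partial\psi$ by the monotone linear maps $K$ and $-K+\varepsilon S$, where $\varepsilon>0$. Take $\alpha=1$. Solving (4) with $w=Kp/\beta$ and $s=(-K+\varepsilon S)q/\beta$ gives

$$r(z)=\varepsilon\beta(\beta I-K+\varepsilon S)^{-1}S(\beta I+K)^{-1}z=\big(\varepsilon G_\beta+O(\varepsilon^2)\big)z.$$

Here $Z=\{0\}$, and $G_\beta$ is similar to $M_\beta^{-1}S$ with $M_\beta=\operatorname{diag}(\beta,\beta+1/\beta)$. If $Su=\mu M_\beta u$ and $u\ne0$, then
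$$(\operatorname{Re}\mu)\,u^*M_\beta u=|u_1+u_2|^2.$$
So $\operatorname{Re}\mu>0$ unless $u$ is a multiple of $(1,-1)$. That vector is an eigenvector exactly when $\beta=1$.

For $\beta=1$, the eigenvalues of $G_1$ are $\mathrm i$ and $\mathrm i+3/2$. They are simple, so the iteration matrix has an eigenvalue $1-\mathrm i\varepsilon+O(\varepsilon^2)$, of modulus $1-O(\varepsilon^2)$. Thus $T_{\rm loc}(1,1)\ge c\,\varepsilon^{-2}$ for some $c>0$ and all small $\varepsilon$.

For any fixed $\beta\neq1$, choose $\tau$ with $\|\exp(-\tau G_\beta)\|\le1/4$. The $\lfloor\tau/\varepsilon\rfloor$-th power of the iteration matrix tends to $\exp(-\tau G_\beta)$ as $\varepsilon\downarrow0$. Thus $T_{\rm loc}(1,\beta)\le\tau/\varepsilon$ for small $\varepsilon$.

Hence (14) fails for monotone inclusions, even if $7t$ is replaced by an arbitrary function of $t$. It cannot be derived from the monotonicity of the subdifferentials and an error bound, which are the ingredients used in [12, 13].

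## 7. Conclusions

On every two-block convex problem with a KKT point and solvable subproblems, the worst-case halving time of the GADMM grows at most linearly with the mistuning of the penalty and with the distance to the solution set. Both orders are optimal, and the statement about the penalty fails for general monotone operators. Constant over-relaxation gains at most an absolute factor. When the subdifferentials are piecewise linear, we obtain one global estimate valid for all $\alpha\in(0,2)$, all $\beta>0$ and all starting points.

These comparisons concern constant scalar parameters and the worst starting point at a given distance. They do not compare the speeds of two runs from one particular point, and they do not cover matrix penalties.

## REFERENCES

[1] J. Eckstein and D. P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, Math. Program., 55 (1992), pp. 293–318.

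[2] R. Glowinski and A. Marrocco, Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires, RAIRO Anal. Numér., 9 (1975), pp. 41–76.

[3] D. Gabay and B. Mercier, A dual algorithm for the solution of nonlinear variational problems via finite element approximation, Comput. Math. Appl., 2 (1976), pp. 17–40.

[4] D. Gabay, Applications of the method of multipliers to variational inequalities, in Augmented Lagrangian Methods, M. Fortin and R. Glowinski, eds., North-Holland, 1983, pp. 299–331.

[5] P. L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[6] W. Deng and W. Yin, On the global and linear convergence of the generalized alternating direction method of multipliers, J. Sci. Comput., 66 (2016), pp. 889–916.

[7] R. Nishihara, L. Lessard, B. Recht, A. Packard and M. I. Jordan, A general analysis of the convergence of ADMM, in Proc. 32nd ICML, 2015.

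[8] P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM, IEEE Trans. Automat. Control, 62 (2017), pp. 532–544.

[9] D. Boley, Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs, SIAM J. Optim., 23 (2013), pp. 2183–2207.

[10] E. Ghadimi, A. Teixeira, I. Shames and M. Johansson, Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems, IEEE Trans. Automat. Control, 60 (2015), pp. 644–658.

[11] D. Han and X. Yuan, Local linear convergence of the alternating direction method of multipliers for quadratic programs, SIAM J. Numer. Anal., 51 (2013), pp. 3446–3457.

[12] W. H. Yang and D. Han, Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems, SIAM J. Numer. Anal., 54 (2016), pp. 625–640.

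[13] J. Peng and X. Zhang, Linear convergence rate of the generalized alternating direction method of multipliers for a class of convex minimization problems, preprint.

[14] T. Aspelmeier, C. Charitha and D. R. Luke, Local linear convergence of the ADMM/Douglas–Rachford algorithms without strong convexity and application to statistical imaging, SIAM J. Imaging Sci., 9 (2016), pp. 842–868.

[15] J. Peña, J. C. Vera and L. F. Zuluaga, Linear convergence of the Douglas–Rachford algorithm via a generic error bound condition, arXiv:2111.06071, 2021.

[16] K. van Treek, J. F. Peña, J. C. Vera and L. F. Zuluaga, Linear convergence and error bounds for optimization without strong convexity, arXiv:2510.27540, 2025.

[17] L. Ding, H. Lu and J. Yang, On the local linear convergence of operator splitting methods for conic programming, arXiv:2608.16054, 2026.

[18] D. Applegate, O. Hinder, H. Lu and M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, Math. Program., 201 (2023), pp. 133–184.

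[19] H. Brezis and I. Ekeland, Un principe variationnel associé à certaines équations paraboliques. Le cas indépendant du temps, C. R. Acad. Sci. Paris Sér. A, 282 (1976), pp. 971–974.

[20] R. H. Nochetto, G. Savaré and C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, Comm. Pure Appl. Math., 53 (2000), pp. 525–589.

[21] A. Haraux, Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps, Portugal. Math., 46 (1989), pp. 245–258.

[22] Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, J. Math. Soc. Japan, 27 (1975), pp. 640–665.

[23] O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, in Proc. 30th ICML, 2013.

[24] S. M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Program. Stud., 14 (1981), pp. 206–214.

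[25] R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[26] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang, The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle, J. Approx. Theory, 185 (2014), pp. 63–79.
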